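\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\SAM}{\textup{\texttt{SAM}}}
\newcommand{\RND}{\textup{\texttt{RND}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\rog}{\operatorname{rog}}
\newcommand{\reg}{\operatorname{reg}}

\title{Sequencing by a Single Sample:\\ Near-Optimal Worst-Case Regret on Scale-Invariant Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

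\begin{document}
\maketitle

\begin{abstract}
We consider non-preemptive single machine scheduling of independent stochastic jobs to minimize the expected total weighted completion time, when the scheduler sees one sample per job. Te Rietmole and Uetz showed that sorting by weight over sample is no worse than a random order on three classes of distributions. We compare this rule with every other single-sample algorithm. On any class of distributions with densities and finite means that is closed under scaling, its worst-case relative regret is at most $24$ times that of any randomized, adaptive algorithm designed for the class, and its approximation ratio is at most $4$ times as large. We also prove explicit ratios against the optimal policy that knows the distributions. The ratio is $4/3$ for symmetric unimodal distributions, and $\pi/2$ for scaled copies of one distribution with increasing failure rate on average. No single-sample algorithm improves either constant on the respective class. The ratio is at most $11/8$ for unit weights and translates of one distribution, and at most $5/3$ if each job has its own NBUE distribution.
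\end{abstract}

\section{Introduction, Motivation, and Results}

Smith's rule~\cite{Smith} minimizes the total weighted completion time $\sum_j w_jC_j$ on one machine by sorting jobs according to weight over processing time. Rothkopf~\cite{Rothkopf} showed that for independent random processing times $P_j$ it is optimal to sort by $w_j/\E[P_j]$. Te Rietmole and Uetz~\cite{RU} asked what remains of this result if the expectations are unknown and the scheduler has only one sample $p'_j$ of each $P_j$. They analyzed the algorithm \SAM, which sorts by $w_j/p'_j$.

Their main result is that \SAM\ costs no more in expectation than a uniformly random order \RND\ in three cases: the distributions are symmetric, or they are scaled copies of one distribution, or the weights are equal and the distributions are translates of one distribution \cite[Theorems 5.3, 5.5 and 5.7]{RU}. In their terminology, the relative optimality gap is at most $1/2$. They obtain a smaller gap for exponential distributions whose priorities are well separated; see also the thesis~\cite{Thesis}. Being no worse than \RND\ implies no constant approximation ratio. It also leaves open whether another algorithm could make much better use of the samples.

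A sample can be viewed as a prediction of the mean. Mitzenmacher~\cite{Mitz} derives formulas for the cost of following predictions when all pairs of size and prediction are drawn from one joint distribution. Ayalon and Cohen~\cite{AC} study Smith's rule under adversarial predictions with bounded multiplicative distortion $\alpha$, and show among other things that no deterministic non-preemptive algorithm has a ratio below $\sqrt\alpha$. Our setting differs from both, because weights and means are adversarial while the errors are random and may be unbounded.

Our main result replaces the three classes by an arbitrary class of distributions with densities and finite means that is closed under scaling, and it replaces \RND\ by the best single-sample algorithm for that class. Let $\reg$ denote worst-case relative regret on the class, that is, the approximation ratio minus one. Theorem~\ref{thm:main} states that every single-sample algorithm $\Pi$, even a randomized and adaptive one that knows the class, satisfies
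\[
\reg(\SAM)\ \le\ \min\{\,24\reg(\Pi),\ 4\reg(\Pi)+2\,\}.
\]
This compares worst cases over the class. It is not a comparison on each individual instance.

We then quantify the performance of \SAM\ for the classes of~\cite{RU}. If the distributions are symmetric and also unimodal, its ratio is $4/3$, which is best possible. Symmetry alone admits no finite ratio for any algorithm. For scaled copies of a random variable $Z$, both the ratio of \SAM\ and the best possible ratio lie between $M=\E[Z^{1/2}]\,\E[Z^{-1/2}]$ and $2M$. They coincide if $\ln Z$ has a log-concave density, and equal $\pi/2$ in the exponential case. For translates with unit weights the ratio is at most $11/8$. Outside these classes, we prove the ratio $5/3$ for NBUE distributions, which include all log-concave ones. In the symmetric unimodal, exponential and NBUE cases we also bound the relative optimality gap of each instance by a simple formula.

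Two ingredients come from earlier work. The decomposition of the regret into pairs of jobs is from~\cite{RU}. Bounding a scheduling ratio through the spectrum of a translation invariant kernel is close to the Toeplitz matrix analysis of J\"ager, Sagnol, Schmidt genannt Waldschmidt and Warode~\cite{JSSW}, and to the classical treatment of Hilbert's and Hardy's inequalities \cite[Chapter IX]{HLP}. The main new step turns an instance that is bad for \SAM\ into a random instance that is bad for every algorithm.

\section{Preliminaries: Shapes, Samples, and Regret}

An instance $I$ consists of $n$ jobs with weights $w_j>0$ and independent processing times $P_j>0$ with finite means $\mu_j$. As in \cite[Section 5]{RU}, all processing times have densities. The samples $p'_j\sim P_j$ are independent of each other and of the actual processing times.

An \emph{algorithm} receives the weights and the samples and processes the jobs without preemption. It may randomize, and it may choose the next job using the processing times observed so far. Its expected objective value is $\cost_I(\Pi)$. Algorithm \SAM\ sorts by non-increasing $w_j/p'_j$, and \RND\ uses a uniformly random order.

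We write
\[
\rho_j:=\mu_j/w_j,\qquad Z_j:=p'_j/\mu_j,\qquad S_j:=p'_j/w_j=\rho_jZ_j .
\]
For the analysis only, jobs are indexed so that $\rho_1\le\dots\le\rho_n$. The lowest and highest expected costs of a fixed sequence are then
\[
L=\sum_{j\le k}w_jw_k\rho_j\qquad\text{and}\qquad H=\sum_{j\le k}w_jw_k\rho_k .
\]
The value $L$ is the optimum for a scheduler who knows the distributions~\cite{Rothkopf}. If $L<H$, the \emph{relative optimality gap} of~\cite{RU} is $\rog_I(\Pi):=(\cost_I(\Pi)-L)/(H-L)$, and $\rog_I(\RND)=1/2$. Statements about $\rog$ always assume $L<H$.

Reversing a pair $j<k$ costs $w_jw_k(\rho_k-\rho_j)$ in expectation. Hence, as in \cite[Lemma 4.3]{RU},
\begin{equation}\label{eq:pairs}
\cost_I(\SAM)-L=\sum_{j<k}w_jw_k(\rho_k-\rho_j)\,\Prob[S_k<S_j].
\end{equation}
We often compare this with the following sum over all ordered pairs, including $j=k$:
\begin{equation}\label{eq:Q}
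Q:=\sum_{j,k}w_jw_k\min\{\rho_j,\rho_k\}=2L-\sum_jw_j\mu_j\le 2L .
\end{equation}

\begin{lemma}\label{lem:cs}
For every finite measure $\lambda$ on $(0,\infty)$ and all $y,y'>0$,
\[
\iint\min\{yu,y'u'\}\,\lambda(du)\lambda(du')\le\sqrt{yy'}\iint\min\{u,u'\}\,\lambda(du)\lambda(du').
\]
In particular, $\sum_{j,k}w_jw_k\min\{y\rho_j,y'\rho_k\}\le\sqrt{yy'}\,Q$.
\end{lemma}
\begin{proof}
Put $W(t)=\lambda((t,\infty))$. The left side is $\int_0^\infty W(t/y)W(t/y')\,dt$, and the double integral on the right is $\int_0^\infty W(t)^2dt$. Apply the Cauchy--Schwarz inequality.
\end{proof}

A class of distributions that is closed under scaling is described by its members of mean one.

\begin{definition}
A \emph{shape} is a distribution on $(0,\infty)$ with a density and mean $1$. For a non-empty set $\F$ of shapes, $\I(\F)$ is the set of all instances in which each $Z_j$ has its distribution in $\F$. The number of jobs, the weights and the means are arbitrary. Define
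\[
\reg_\F(\Pi):=\sup_{I\in\I(\F)}\frac{\cost_I(\Pi)-L}{L},
\qquad
\reg^*_\F:=\inf_\Pi\reg_\F(\Pi).
\]
\end{definition}

The approximation ratio of $\Pi$ on $\I(\F)$ is $1+\reg_\F(\Pi)$. The algorithms in the infimum may depend on $\F$, but are not told which job has which shape. We write $Z\in\F$ if the distribution of $Z$ belongs to $\F$.

The classes on which \SAM\ is never worse than \RND\ are easy to describe, and the condition is fragile.

\begin{observation}\label{obs:rnd}
We have $\cost_I(\SAM)\le\cost_I(\RND)$ for all $I\in\I(\F)$ if and only if $\Prob[Z'<Z]=1/2$ for all independent $Z,Z'\in\F$.
\end{observation}
\begin{proof}
Under the condition, $\Prob[S_k<S_j]\le\Prob[Z_k<Z_j]=1/2$ for $j<k$, and \eqref{eq:pairs} applies. Otherwise there are $Z,Z'\in\F$ with $\Prob[Z'<Z]>1/2$, and so $\Prob[Z'<xZ]>1/2$ for some $x<1$. Two jobs with shapes $Z,Z'$ and $\rho_1=x$, $\rho_2=1$ then have $\rog_I(\SAM)>1/2$.
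\end{proof}

\begin{example}\label{ex:mix}
Let $Z$ be uniform on $[0,2]$ and let $Z'$ be exponential with mean $1$. Then $\Prob[Z'<Z]=(1+e^{-2})/2>1/2$. So \SAM\ can lose against \RND\ as soon as uniform and exponential jobs are mixed.
\end{example}

Moreover, $\reg_\F(\RND)=\infty$ for every $\F$. Indeed, for unit weights, one job of mean $n^2$ and $n-1$ jobs of mean $1$, we have $L\le 2n^2$ and $\cost_I(\RND)\ge n^3/2$. We therefore turn to a stronger benchmark.
\[
\boxed{\text{For arbitrary $\F$, how much larger than $\reg^*_\F$ can $\reg_\F(\SAM)$ be?}}
\]

\section{The Best Single-Sample Algorithm as Adversary}\label{sec:main}

Fix $\F$ and abbreviate $\reg^*=\reg^*_\F$. All statements of this section are trivial if $\reg^*=\infty$, so assume it is finite. We bound $\reg^*$ from below with random instances, as in Yao's principle~\cite{Yao}.

A \emph{prior} $\nu$ is a finite non-zero measure on pairs (shape, mean) that uses finitely many shapes, all from $\F$. Drawing a sample $s$ from the job with this shape and mean $\mu$ induces a measure on pairs $(\mu,s)$. Since shapes have densities, this measure has the form $\nu_s(d\mu)\,ds$. Define
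\begin{align*}
Q(\nu)&:=\iint\min\{\mu,\mu'\}\,d\nu\,d\nu,\\
D(s,s')&:=\iint(\mu-\mu')^+\,\nu_s(d\mu)\,\nu_{s'}(d\mu'),\\
B(\nu)&:=\int_0^\infty\!\!\int_0^\infty\min\{D(s,s'),D(s',s)\}\,ds\,ds' .
\end{align*}
Here $D(s,s')$ measures the regret of putting a job with sample $s$ before a job with sample $s'$. Thus $B(\nu)$ is the regret that remains when the better order is always chosen.

\begin{lemma}\label{lem:bayes}
Every prior with $Q(\nu)<\infty$ satisfies $B(\nu)\le\reg^*\cdot\, Q(\nu)$.
\end{lemma}
\begin{proof}
If $\nu$ is restricted to means at most $K$ and $K\to\infty$, then $B$ and $Q$ converge monotonically to $B(\nu)$ and $Q(\nu)$. Both are homogeneous of degree two in $\nu$. So we may assume that $\nu$ is a probability measure with bounded means.

Draw $n$ jobs of unit weight independently from $\nu$, indexed in the order drawn. Then
\[
\E[L]=n\E[\mu]+\tbinom n2Q(\nu).
\]
Let $\Pi$ be any algorithm and put $m_j=\E[\mu_j\mid p'_j]$. The run of $\Pi$ up to the start of job $j$ does not depend on $P_j$. Hence the event $j\to k$, that $j$ precedes $k$, is determined by the samples, the random choices of $\Pi$, and the processing times of jobs other than $j$. Given all these data, $P_j$ has expectation $m_j$. Therefore
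\[
\E[\cost_I(\Pi)]\ge n\E[\mu]+\sum_{j\ne k}\E[m_j\one\{j\to k\}]
\ge n\E[\mu]+\tbinom n2\E[\min\{m_1,m_2\}].
\]
Taking conditional expectations in $\mu_1=\min\{\mu_1,\mu_2\}+(\mu_1-\mu_2)^+$ gives
\[
m_1=\E[\min\{\mu_1,\mu_2\}\mid p'_1,p'_2]+\E[(\mu_1-\mu_2)^+\mid p'_1,p'_2],
\]
and symmetrically for $m_2$. So $\E[\min\{m_1,m_2\}]=Q(\nu)+B(\nu)$. It follows that
\[
\tbinom n2B(\nu)\le\E[\cost_I(\Pi)-L]\le\reg_\F(\Pi)\Bigl(n\E[\mu]+\tbinom n2Q(\nu)\Bigr).
\]
Divide by $\binom n2$, let $n\to\infty$, and take the infimum over $\Pi$.
\end{proof}

Given an instance that is bad for \SAM, the obvious prior puts mass $w_j$ on the shape of job $j$ with mean $\rho_j$. An algorithm that knows this prior may, however, recognize which samples are misleading. To prevent this we multiply each mean by an independent Pareto variable. An error that could have produced a sample $s$ can then also produce every larger sample.

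To state the result, let $(Z'_j)_j$ be an independent copy of $(Z_j)_j$, and put
\[
t_j:=\ln\rho_j,\qquad c_j:=w_j\sqrt{\rho_j},\qquad T_{jk}:=\ln(Z_j/Z'_k).
\]
For $j\ne k$ we have $\Prob[S_k<S_j]=\Prob[T_{jk}>t_k-t_j]$. For $b>0$ and $a=b+\frac12$, define $\psi_b(T)=0$ if $T\le0$, and otherwise
\begin{equation}\label{eq:psi}
\psi_b(T):=e^{T/2}\int_0^Tae^{-av}\bigl(1-e^{v-T}\bigr)\,dv
=a\int_0^Te^{-bv}\,2\sinh\frac{T-v}{2}\,dv .
\end{equation}

\begin{lemma}\label{lem:pareto}
For every $I\in\I(\F)$, every $b>0$ and $a=b+\frac12$,
\[
\sum_{j,k}c_jc_k\,\E\Bigl[e^{-b|T_{jk}-(t_k-t_j)|}\,\psi_b(T_{jk})\Bigr]
\le\reg^*\cdot\min\Bigl\{\frac ab\,Q,\ \Bigl(\sum_jc_j\Bigr)^2\Bigr\}.
\]
\end{lemma}
\begin{proof}
Denote the left side by $\Sigma$. Let $Y,Y'$ be independent with density $ay^{-a-1}$ on $[1,\infty)$. Then $\E[\sqrt Y]=\E[\min\{Y,Y'\}]=a/b$. Let $\nu$ choose job $j$ with mass $w_j$, keep its shape, and give it the mean $\rho_jY$. Then
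\[
Q(\nu)=\sum_{j,k}w_jw_k\,\E[\min\{\rho_jY,\rho_kY'\}].
\]
Apply Lemma~\ref{lem:cs} once to the whole sum with $Y,Y'$ fixed, and once to each term with $\lambda$ the distribution of $Y$. This gives
\begin{equation}\label{eq:Qnu}
Q(\nu)\le\Bigl(\frac ab\Bigr)^2Q
\qquad\text{and}\qquad
Q(\nu)\le\frac ab\Bigl(\sum_jc_j\Bigr)^2 .
\end{equation}
By Lemma~\ref{lem:bayes} it remains to prove $B(\nu)\ge\frac ab\Sigma$.

Given $j$ and $Z_j$, the sample $s=S_jY$ has density $aS_j^as^{-a-1}\one\{S_j\le s\}$, and the mean equals $s/Z_j$. With $S'_k=\rho_kZ'_k$ we obtain
\[
D(s,s')=a^2(ss')^{-a-1}\sum_{j,k}w_jw_k\,
\E\Bigl[(S_jS'_k)^a\,\one\{S'_k\le s,\ S_j\le s'\}\Bigl(\frac{s}{Z'_k}-\frac{s'}{Z_j}\Bigr)^+\Bigr].
\]
Let $s<s'$ and $U_{jk}=\max\{S_j,S'_k\}$. If $U_{jk}\le s$, the indicator equals one in both $D(s,s')$ and $D(s',s)$. Also, exchanging $s$ and $s'$ can only increase the last factor. Hence
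\begin{multline*}
\min\{D(s,s'),D(s',s)\}\\
\ge a^2(ss')^{-a-1}\sum_{j,k}w_jw_k\,
\E\Bigl[(S_jS'_k)^a\,\one\{U_{jk}\le s\}\Bigl(\frac{s}{Z'_k}-\frac{s'}{Z_j}\Bigr)^+\Bigr].
\end{multline*}
Integrate over $s<s'$, which accounts for half of $B(\nu)$, and substitute $s'=se^v$. By Tonelli's theorem,
\[
B(\nu)\ge2\sum_{j,k}w_jw_k\,\E\Bigl[\frac{(S_jS'_k)^a}{Z'_k}
\int_{U_{jk}}^\infty as^{-2a}ds\int_0^\infty ae^{-av}\bigl(1-e^{v-T_{jk}}\bigr)^+dv\Bigr].
\]
The first integral is $\frac a{2b}U_{jk}^{-2b}$, and the second is $e^{-T_{jk}/2}\psi_b(T_{jk})$. Finally,
\[
\frac{(S_jS'_k)^a}{Z'_k}\,U_{jk}^{-2b}
=\frac{\sqrt{S_jS'_k}}{Z'_k}\Bigl(\frac{\min\{S_j,S'_k\}}{\max\{S_j,S'_k\}}\Bigr)^b
=\sqrt{\rho_j\rho_k}\;e^{T_{jk}/2}\,e^{-b|T_{jk}-(t_k-t_j)|}.
\]
Together these give $B(\nu)\ge\frac ab\Sigma$.
\end{proof}

Instances with one or two jobs already give useful bounds. For a shape $Z$ define
\[
M(Z):=\E[Z^{1/2}]\,\E[Z^{-1/2}]\in[1,\infty].
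\]

\begin{lemma}\label{lem:M}
For every $Z\in\F$ we have $1+\reg^*\ge M(Z)$.
\end{lemma}
\begin{proof}
For one job of shape $Z$, Lemma~\ref{lem:pareto} reads $\E[e^{-b|T|}\psi_b(T)]\le\reg^*$, where $T=\ln(Z/Z')$ and $Z'$ is an independent copy of $Z$. As $b\to0$, the integrand tends to $2(\cosh(T/2)-1)\one\{T>0\}$ by \eqref{eq:psi}. Since $T$ is symmetric, this limit has expectation $\E[e^{T/2}]-1=M(Z)-1$. Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:tail}
For independent $Z,Z'\in\F$, possibly with different distributions, and all $\delta>0$,
\[
\delta\cdot\Prob[\ln(Z/Z')>\delta]\le20\reg^* .
\]
\end{lemma}
\begin{proof}
Let $T=\ln(Z/Z')$ and $\Delta>0$. Take two jobs with shapes $Z,Z'$, with $c_1=c_2=1$ and $t_2-t_1=9\Delta/8$. Apply Lemma~\ref{lem:pareto} with $b=1/\Delta$ and keep only the term $(j,k)=(1,2)$. For $T>0$, \eqref{eq:psi} gives
\[
\psi_b(T)\ge b\int_0^Te^{-bv}(T-v)\,dv=\frac{bT-1+e^{-bT}}{b}.
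\]
Consequently
\[
\Delta\,\E\bigl[h(T/\Delta)\one\{T>0\}\bigr]\le4\reg^*,
\qquad\text{where } h(u):=e^{-|u-9/8|}(u-1+e^{-u}).
\]
The function $h$ increases on $[1,9/8]$. On $(9/8,3]$ its derivative has the sign of $2-u-2e^{-u}$, which is decreasing there. So the minimum of $h$ on $[1,3]$ is attained at an endpoint. We have $h(1)=e^{-9/8}>0.3$ and $h(3)>2e^{-15/8}>0.3$. Therefore
\[
\Prob[\Delta<T\le3\Delta]\le\frac{40}{3}\cdot\frac{\reg^*}{\Delta}.
\]
Summing over $\Delta=3^i\delta$, $i=0,1,2,\dots$, gives $\Prob[T>\delta]\le20\reg^*/\delta$.
\end{proof}

We can now prove the main result. Lemma~\ref{lem:pareto} pays for most of the regret of pairs with very different ratios $\rho_j$, and Lemma~\ref{lem:tail} pays for the rest.

\begin{theorem}\label{thm:main}
For every non-empty set $\F$ of shapes,
\[
\reg_\F(\SAM)\le\min\{\,24\reg^*_\F,\ 4\reg^*_\F+2\,\}.
\]
In particular, if some single-sample algorithm is an $\alpha$-approximation on $\I(\F)$, then \SAM\ is a $(4\alpha-1)$-approximation on $\I(\F)$.
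\end{theorem}
\begin{proof}
Let $I\in\I(\F)$, and apply Lemma~\ref{lem:pareto} with $b=\frac12$ and $a=1$. Its right side is at most $2\reg^*Q\le4\reg^*L$, and
\[
\psi_{1/2}(T)=e^{T/2}\bigl(1-(1+T)e^{-T}\bigr)\qquad(T>0).
\]
Fix $j<k$ and write $\delta_{jk}=t_k-t_j\ge0$. On the event $T_{jk}>\delta_{jk}$,
\begin{align*}
c_jc_k\,e^{-(T_{jk}-\delta_{jk})/2}\,\psi_{1/2}(T_{jk})
&=w_jw_k\rho_k\bigl(1-(1+T_{jk})e^{-T_{jk}}\bigr)\\
&\ge w_jw_k\bigl(\rho_k-\rho_j-\rho_j\delta_{jk}\bigr),
\end{align*}
because $1-(1+T)e^{-T}$ increases for $T\ge0$ and $\rho_ke^{-\delta_{jk}}=\rho_j$. All other contributions to the sum in Lemma~\ref{lem:pareto} are non-negative. With \eqref{eq:pairs} this yields
\begin{equation}\label{eq:split}
\cost_I(\SAM)-L\le4\reg^*L+\sum_{j<k}w_jw_k\rho_j\,\delta_{jk}\,\Prob[T_{jk}>\delta_{jk}].
\end{equation}
By Lemma~\ref{lem:tail}, the last sum is at most $20\reg^*\sum_{j<k}w_jw_k\rho_j\le20\reg^*L$. This proves the first bound.

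For the second bound, take $Y,Y'$ and $\nu$ from the proof of Lemma~\ref{lem:pareto} with $a=1$. For $j\le k$,
\[
\E[\min\{\rho_jY,\rho_kY'\}]=\int_0^\infty\min\{1,\rho_j/u\}\min\{1,\rho_k/u\}\,du=\rho_j(2+\delta_{jk}).
\]
So \eqref{eq:Qnu} gives $2Q+2\sum_{j<k}w_jw_k\rho_j\delta_{jk}=Q(\nu)\le4Q$, which is an instance of Hardy's inequality. Hence the last sum in \eqref{eq:split} is also at most $Q\le2L$.
\end{proof}

\section{From Pairwise Errors to Optimality Gaps and Ratios}

Theorem 4.4 of~\cite{RU} bounds the $\rog$ by the largest probability of reversing a pair. To obtain explicit ratios we use that this probability decays as $\rho_j/\rho_k$ becomes small. We consider two decay functions $q$ on $(0,1]$, each with a constant $\gamma$:
\begin{align}
q(x)&=\kappa x^\beta, & \gamma&=\frac{2\kappa}{4\beta^2-1}\qquad(\kappa>0,\ \tfrac12<\beta\le1),\label{eq:power}\\
q(x)&=\frac{x}{1+x}, & \gamma&=\frac\pi2-1.\label{eq:logistic}
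\end{align}
The next lemma is a Fourier computation, given in the appendix.

\begin{lemma}\label{lem:psd}
For $q,\gamma$ as in \eqref{eq:power} or \eqref{eq:logistic}, let
$K(t):=\gamma e^{-|t|/2}-2\sinh(|t|/2)\,q(e^{-|t|})$. Then $\sum_{j,k}c_jc_kK(t_j-t_k)\ge0$ for all real $c_1,\dots,c_n$ and $t_1,\dots,t_n$.
\end{lemma}

\begin{theorem}\label{thm:transfer}
Let $q,\gamma$ be as in \eqref{eq:power} or \eqref{eq:logistic}. If an instance $I$ satisfies $\Prob[Z_k<xZ_j]\le q(x)$ for all $j\ne k$ and $0<x<1$, then
\[
\rog_I(\SAM)\le q(L/H)\qquad\text{and}\qquad\cost_I(\SAM)\le(1+\gamma)L .
\]
\end{theorem}
\begin{proof}
Put $\varphi(x)=(1-x)q(x)$. By \eqref{eq:pairs} and $\varphi(1)=0$,
\[
\cost_I(\SAM)-L\le A:=\sum_{j\le k}w_jw_k\rho_k\,\varphi(\rho_j/\rho_k).
\]
The function $\varphi$ equals $\kappa(x^\beta-x^{1+\beta})$ or $2-x-2/(1+x)$, so it is concave. The coefficients $w_jw_k\rho_k$ sum to $H$. Jensen's inequality gives $A\le H\varphi(L/H)=(H-L)\,q(L/H)$, which is the first claim.

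For the second claim take $t_j=\ln\rho_j$ and $c_j=w_j\sqrt{\rho_j}$. Then
\[
c_jc_ke^{-|t_j-t_k|/2}=w_jw_k\min\{\rho_j,\rho_k\},\qquad
c_jc_k\,2\sinh\frac{|t_j-t_k|}2=w_jw_k|\rho_j-\rho_k| .
\]
So Lemma~\ref{lem:psd} says that $2A\le\gamma Q$, and \eqref{eq:Q} gives $A\le\gamma L$.
\end{proof}

\section{Guarantees for Specific Input Distributions}

We now go through the three classes of~\cite{RU}, and then treat jobs with unrelated, asymmetric shapes.

\subsection{Symmetric Unimodal Distributions}

Symmetry alone is not enough for a finite ratio. The arcsine shape, with density $1/(\pi\sqrt{z(2-z)})$ on $(0,2)$, is symmetric and has $M(Z)=\infty$. By Lemma~\ref{lem:M}, every algorithm has an unbounded ratio on its scaled copies.

Call a distribution \emph{symmetric unimodal} if its density is a non-increasing function of the distance to the mean. Among such distributions the uniform one is the most spread out, and it turns out to be the worst case.

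\begin{theorem}\label{thm:sym}
If all processing times are symmetric unimodal, possibly with different shapes, then
\[
\rog_I(\SAM)\le\frac{L}{2H}\qquad\text{and}\qquad\cost_I(\SAM)\le\frac43L .
\]
No single-sample algorithm has a ratio below $4/3$ on this class.
\end{theorem}
\begin{proof}
We use Birnbaum's peakedness argument~\cite{Birnbaum}. Let $X$ have an even density $f$ that is non-increasing on $[0,\infty)$, and let $c\ge0$. The function $\chi(u)=\Prob[X>c-u]+\Prob[X>c+u]$ is non-decreasing for $u\ge0$, since it is absolutely continuous with derivative $f(c-u)-f(c+u)\ge0$. If $V$ is symmetric about zero and independent of $X$, then $\Prob[X+V>c]=\frac12\E[\chi(|V|)]$. So this probability cannot decrease when $|V|$ is made stochastically larger.

Let $U,U'$ be independent and uniform on $[0,2]$. Positivity and symmetry imply $|Z_j-1|\le1$. By unimodality $|Z_j-1|$ has a concave distribution function on $[0,1]$, so it is stochastically at most $|U-1|$. The event $Z_k<xZ_j$ can be written as
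\[
x(Z_j-1)+(1-Z_k)>1-x .
\]
Replacing first $Z_k$ by $U'$ and then $Z_j$ by $U$ therefore gives $\Prob[Z_k<xZ_j]\le\Prob[U'<xU]=x/2$. Now apply Theorem~\ref{thm:transfer} with $\kappa=\frac12$ and $\beta=1$.

The lower bound is Lemma~\ref{lem:M} with $M(U)=\frac{2\sqrt2}{3}\cdot\sqrt2=\frac43$.
\end{proof}

\subsection{Scaled Copies of One Distribution}

The shape-uniform instances of~\cite{RU} are those with $\F=\{Z\}$. Here the single number $M(Z)$ determines the achievable ratio up to a factor of two.

\begin{theorem}\label{thm:scaled}
Let $\F=\{Z\}$, let $Z'$ be an independent copy of $Z$, and put $R=\max\{Z/Z',Z'/Z\}$. Then
\[
M(Z)\le1+\reg^*_\F\le1+\reg_\F(\SAM)\le\E[\sqrt R]\le2M(Z).
\]
In particular, a finite ratio is achievable if and only if $\E[Z^{-1/2}]<\infty$.
\end{theorem}
\begin{proof}
The first inequality is Lemma~\ref{lem:M}, the second is trivial, and the last follows from $\sqrt R\le\sqrt{Z/Z'}+\sqrt{Z'/Z}$. For the third, let $j<k$. By symmetry $\Prob[S_k<S_j]=\frac12\Prob[R\rho_j>\rho_k]$, and since $R\ge1$,
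\[
(\rho_k-\rho_j)\one\{R\rho_j>\rho_k\}\le\min\{R\rho_j,\rho_k\}-\min\{\rho_j,\rho_k\}.
\]
The right side vanishes for $j\ge k$. So \eqref{eq:pairs} and Lemma~\ref{lem:cs} give
\[
2\bigl(\cost_I(\SAM)-L\bigr)\le\E\Bigl[\sum_{j,k}w_jw_k\min\{R\rho_j,\rho_k\}\Bigr]-Q\le\bigl(\E[\sqrt R]-1\bigr)Q ,
\]
and \eqref{eq:Q} completes the proof.
\end{proof}

For many standard shapes, including gamma, Weibull, lognormal and uniform ones, \SAM\ is exactly optimal. The reason is the classical monotone likelihood ratio property~\cite{Karlin}. For a fixed prior, Mitzenmacher~\cite{Mitz} notes that sorting by predictions is optimal when the conditional mean is monotone. Lemma~\ref{lem:bayes} carries this idea over to the worst case.

\begin{theorem}\label{thm:mlr}
If $\F=\{Z\}$ and $\ln Z$ has a log-concave density, then $\reg_\F(\SAM)=\reg^*_\F$.
\end{theorem}
\begin{proof}
Let $I\in\I(\F)$ and let $g$ be the density of $\ln Z$, so that $S_j$ has density $f_j(s)=g(\ln s-t_j)/s$. Let $\nu$ put mass $w_j$ on the mean $\rho_j$. Then $Q(\nu)=Q$ and
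\[
D(s,s')=\sum_{j<k}w_jw_k(\rho_k-\rho_j)f_k(s)f_j(s').
\]
For $s<s'$ and $j<k$, log-concavity gives $f_k(s)f_j(s')\le f_k(s')f_j(s)$. Indeed, the two arguments of $g$ on the right lie between those on the left and have the same sum. Hence $D(s,s')\le D(s',s)$, and by \eqref{eq:pairs},
\[
B(\nu)=2\iint_{s<s'}D(s,s')\,ds\,ds'=2\bigl(\cost_I(\SAM)-L\bigr).
\]
Lemma~\ref{lem:bayes} and \eqref{eq:Q} now give $\cost_I(\SAM)-L\le\reg^*_\F\cdot L$.
\end{proof}

A shape $Z$ has \emph{increasing failure rate on average} (IFRA) if $\Lambda(u):=-\ln\Prob[Z>u]$ satisfies $\Lambda(xu)\le x\Lambda(u)$ for all $u>0$ and $0<x<1$. This includes every shape with a non-decreasing failure rate, and thus every shape with a log-concave density~\cite{BP}.

\begin{theorem}\label{thm:ifra}
If all jobs have the same IFRA shape, then
\[
\rog_I(\SAM)\le\frac{L}{L+H}\qquad\text{and}\qquad\cost_I(\SAM)\le\frac\pi2L .
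\]
For the exponential shape, no single-sample algorithm has a ratio below $\pi/2$.
\end{theorem}
\begin{proof}
The variables $\Lambda(Z_j)$ are independent and exponential with mean $1$. The event $Z_k<xZ_j$ implies $\Lambda(Z_k)\le x\Lambda(Z_j)$, which has probability $x/(1+x)$; compare \cite[Lemma 5.9]{RU}. Apply Theorem~\ref{thm:transfer} with \eqref{eq:logistic}. For the exponential shape, $M(Z)=\Gamma(\frac32)\Gamma(\frac12)=\frac\pi2$, and Lemma~\ref{lem:M} applies.
\end{proof}

In particular, each exponential instance has an explicit $\rog$ bound below $1/2$, without the separation of priorities assumed in \cite[Theorem 5.10]{RU}. The bound approaches $1/2$ only when all sequences have nearly the same cost.

\subsection{Translates of One Distribution}

The third class of~\cite{RU} needs no additional assumption.

\begin{theorem}\label{thm:trans}
Let all weights be $1$, and let $P_j=d_j+X_j$, where the $d_j\ge0$ are constants and the $X_j$ are independent copies of a non-negative random variable $X$ with a density and finite mean. Then $\cost_I(\SAM)\le\frac{11}8L$.
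\end{theorem}
\begin{proof}
Our indexing gives $d_1\le\dots\le d_n$. Let $G(s)=\Prob[X>s]$, and let $W(s)$ be the fraction of jobs with $d_j>s$. Then $Q=n^2\int_0^\infty(G+W^2)\,ds$. With an independent copy $X'$ of $X$, \eqref{eq:pairs} gives
\[
\cost_I(\SAM)-L=\sum_{j<k}(d_k-d_j)\,\Prob[X-X'>d_k-d_j]
\le\sum_{j<k}\int_0^{d_k}\Prob[X-X'>s]\,ds .
\]
For $s\ge0$ we have $\Prob[X-X'>s]\le\frac12\Prob[\max\{X,X'\}>s]=\frac12(2G-G^2)$. At most $\frac12n^2(2W-W^2)$ pairs $j<k$ have $d_k>s$. Hence
\[
\cost_I(\SAM)-L\le\frac{n^2}4\int_0^\infty(2W-W^2)(2G-G^2)\,ds .
\]
The integrand is at most $\frac34(G+W^2)$. To see this, put $g=2G-G^2$. The difference is the quadratic $(g+\frac34)W^2-2gW+\frac34G$ in $W$, and a quarter of its discriminant is
\[
g^2-\tfrac34G\bigl(g+\tfrac34\bigr)=G\bigl(G-\tfrac12\bigr)^2\bigl(G-\tfrac94\bigr)\le0 .
\]
So $\cost_I(\SAM)-L\le\frac3{16}Q\le\frac38L$.
\end{proof}

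\subsection{Unrelated Shapes with Light Lower Tails}

For a constant ratio the shapes need be neither equal nor symmetric. It suffices that very small samples are unlikely, and the critical exponent is $1/2$.

\begin{theorem}\label{thm:small}
Let $\frac12<\beta\le1$, and suppose that $\Prob[P_j\le u\mu_j]\le\kappa u^\beta$ for all jobs $j$ and all $u>0$. Then
\[
\rog_I(\SAM)\le\kappa\Bigl(\frac LH\Bigr)^\beta
\qquad\text{and}\qquad
\cost_I(\SAM)\le\Bigl(1+\frac{2\kappa}{4\beta^2-1}\Bigr)L .
\]
For $\kappa=1$, no single-sample algorithm has a ratio below $1+1/(4\beta^2-1)$ on this class. If the condition is imposed with $\kappa=1$ and $\beta=\frac12$, no single-sample algorithm has a finite ratio.
\end{theorem}
\begin{proof}
Conditioning on $Z_j$ and using Jensen's inequality,
\[
\Prob[Z_k<xZ_j]\le\kappa x^\beta\,\E[Z_j^\beta]\le\kappa x^\beta .
\]
So Theorem~\ref{thm:transfer} applies. For the lower bounds, let $Z$ have distribution function $(u/c)^\beta$ on $[0,c]$, where $c=1+1/\beta$. This is a shape, and it satisfies the condition with $\kappa=1$. We have $M(Z)=4\beta^2/(4\beta^2-1)$ for $\beta>\frac12$, and $M(Z)=\infty$ for $\beta=\frac12$. Now use Lemma~\ref{lem:M}.
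\end{proof}

A processing time $P$ is \emph{new better than used in expectation} (NBUE) if $\E[P-u\mid P>u]\le\E[P]$ for all $u\ge0$ with $\Prob[P>u]>0$. Every IFRA distribution is NBUE~\cite{BP}, so the following result covers Example~\ref{ex:mix}.

\begin{corollary}\label{cor:nbue}
If all processing times are NBUE, possibly with different shapes, then $\cost_I(\SAM)\le\frac53L$ and $\rog_I(\SAM)\le L/H$. In particular, \SAM\ is no worse than \RND\ on every such instance with $H\ge2L$.
\end{corollary}
\begin{proof}
An NBUE shape satisfies $\Prob[Z>u]\ge\E[(Z-u)^+]\ge1-u$. So Theorem~\ref{thm:small} applies with $\kappa=\beta=1$.
\end{proof}

\section{Conclusions}

Te Rietmole and Uetz suggested that sorting by weight over sample may be the only sensible way to use one sample per job. Theorem~\ref{thm:main} gives this a precise meaning. On any class of distributions with densities and finite means that is closed under scaling, knowledge of the class, randomization and adaptivity together reduce the worst-case relative regret by at most a constant factor. In the settings of Theorems~\ref{thm:sym} and~\ref{thm:mlr} they do not reduce it at all. All our lower bounds for general algorithms use only unit weights.

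Some gaps remain. We do not claim that the constants in Theorems~\ref{thm:main} and~\ref{thm:trans} are best possible. For NBUE jobs with different shapes, and likewise for log-concave ones, our results place the best ratio between $\pi/2$ and $5/3$. Finally, the proof of Theorem~\ref{thm:main} relies on the decomposition of the cost into pairs, so an extension to parallel machines would need further ideas.

\appendix
\section{Proof of Lemma~\ref{lem:psd}}

\begin{proof}
Write $\widehat K(\omega)=\int_{\mathbb R}K(t)e^{-i\omega t}dt$. We use two standard transforms: that of $e^{-c|t|}$ is $2c/(c^2+\omega^2)$ for $c>0$, and that of $1/\cosh(t/2)$ is $2\pi/\cosh(\pi\omega)$.

In case \eqref{eq:power},
\[
K(t)=\gamma e^{-|t|/2}-\kappa e^{-(\beta-1/2)|t|}+\kappa e^{-(\beta+1/2)|t|}.
\]
Put $\theta_c(\omega)=2c(\frac14+\omega^2)/(c^2+\omega^2)$. This is at most $\theta_c(0)=1/(2c)$ if $c\le\frac12$, and at least $1/(2c)$ if $c\ge\frac12$. Since $0<\beta-\frac12\le\frac12\le\beta+\frac12$,
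\[
\bigl(\tfrac14+\omega^2\bigr)\widehat K(\omega)
=\gamma-\kappa\,\theta_{\beta-1/2}(\omega)+\kappa\,\theta_{\beta+1/2}(\omega)
\ge\gamma-\frac{\kappa}{2\beta-1}+\frac{\kappa}{2\beta+1}=0 .
\]

In case \eqref{eq:logistic}, $K(t)=\frac\pi2e^{-|t|/2}-1/\cosh(t/2)$. Therefore
\[
\widehat K(\omega)=\frac{2\pi}{1+4\omega^2}-\frac{2\pi}{\cosh(\pi\omega)}\ge0,
\]
because $\cosh(\pi\omega)\ge1+\pi^2\omega^2/2\ge1+4\omega^2$.

In both cases $K$ is continuous, and $K$ and $\widehat K$ are integrable. Fourier inversion gives
\[
\sum_{j,k}c_jc_kK(t_j-t_k)=\frac1{2\pi}\int_{\mathbb R}\widehat K(\omega)\Bigl|\sum_jc_je^{i\omega t_j}\Bigr|^2d\omega\ge0 .\qedhere
\]
\end{proof}

\end{document}
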